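\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Neigh}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Tight Bounds on Uniform Discretization for Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a graphical game with at most $m$ actions per player, neighborhoods
of size at most $k$, and payoffs in $[0,1]$. Ortiz proved that a uniform grid of
size $O(mk/\epsilon)$ has an $\epsilon$-Nash equilibrium next to every exact Nash
equilibrium. This paper determines the smallest such size, up to absolute
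constant factors, when each probability may be rounded either up or down and
$\epsilon$ is below an absolute constant. The size is
$\Theta(\sqrt{mk}/\epsilon)$ for $\epsilon\le (mk)^{-1/2}$ and
$\Theta(\ln(e\,mk\,\epsilon^2)/\epsilon^2)$ for larger $\epsilon$, whatever the
number of players. For $\epsilon\le (mk)^{-4}/160$, a size of order
$\sqrt{mk}/\epsilon$ is needed even to guarantee a single $\epsilon$-Nash
equilibrium anywhere on the grid. For graphical multi-hypermatrix games, we
replace the sum of influences in Ortiz's theorem by their Euclidean norm, at the
price of either two side conditions or a factor of $\sqrt{\log(mk)}$. The upper
bounds are existence results, and the sharp ones build on the recent solution of
the Koml\'os problem.
\end{abstract}

\section{Introduction}

Many algorithms for approximate Nash equilibria begin by restricting every
probability to the multiples of $1/s$. Their cost then depends on how small the
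\emph{discretization size} $s$ can be. \citet{KLS} introduced this scheme for
two-action \emph{graphical games (GGs)}, with a size exponential in the largest
neighborhood size $k$. \citet{Ortiz} showed that $s=O(mk/\epsilon)$ suffices for
$m$-action GGs with payoffs in $[0,1]$ (see also \citealp{DP}). His result is a
\emph{representation theorem}: it places an $\epsilon$-Nash equilibrium on the
grid next to \emph{every} exact equilibrium. He proved it for the broader class
of \emph{graphical multi-hypermatrix games (GMhGs)}. (Formal definitions are in
Sections~\ref{sec:prelim}, \ref{sec:schemes} and~\ref{sec:gen}.)

Ortiz moves an equilibrium to its closest grid point. We stay in the same cell
of the grid, but choose which probabilities go up and which go down, so that the
errors cancel. For GGs, and $\epsilon$ below an absolute constant, the smallest
size for which a good choice always exists is
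\[
\Theta\!\left(\frac{\sqrt{mk}}{\epsilon}\right)\ \text{ if }\ mk\,\epsilon^2\le 1,
\qquad\qquad
\Theta\!\left(\frac{\ln(e\,mk\,\epsilon^2)}{\epsilon^2}\right)\ \text{ if }\ mk\,\epsilon^2\ge 1 .
\]
This improves on Ortiz's size by a factor of order at least $\sqrt{mk}$
throughout. Giving up the closest point is unavoidable
(Section~\ref{sec:caveat}). For $\epsilon\le (mk)^{-4}/160$ we also show that the
lower bound survives if one asks only for some $\epsilon$-Nash equilibrium on the
grid.

For GMhGs, Ortiz's sizes keep a sum of influences on each player below
$\epsilon/2$. We show that it is enough to keep the corresponding Euclidean norm
below a constant times $\epsilon$, given a similar bound on the influence each
player exerts and a lower bound on the sizes that does not involve $\epsilon$.
Both side conditions can be dropped at the cost of a factor $\sqrt{\log(mk)}$,
where $k$ now bounds both incoming and outgoing neighborhoods.

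Section~\ref{sec:sparse} states the results for GGs, Section~\ref{sec:alg} gives
their algorithmic implications, and Section~\ref{sec:gen} treats GMhGs. The
proofs are in the appendices.

\section{Motivation}

\subsection{Discretization Sizes: State of Affairs}

Two kinds of upper bound are known. The first is Ortiz's, on which the
algorithms of \citet{OI} also rest. It is linear in $1/\epsilon$, but also in $m$
and $k$. The second comes from sampling \citep{Althofer,LMM}. For $n$-player
games, \citet{BBP} obtained $s=O(\log(mn/\epsilon)/\epsilon^2)$, which also
improves on a bound of \citet{Babichenko} for GGs of large degree. In a GG, a
routine use of the local lemma replaces $n$ by $k$, but the quadratic dependence
on $1/\epsilon$ remains. For $\epsilon\le 1/(mk)$, our size is smaller than the
best of all these bounds by a factor of order $\sqrt{mk}$.

On the other side, \citet{AB} showed that for two actions and constant
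$\epsilon$, rounding within a cell may need $s=\Omega(\sqrt{\log n})$. They also
related such rounding to discrepancy theory. For a family of majority games, they
proved that a constant size suffices if and only if a balanced case of the
Beck--Fiala conjecture holds.

\subsection{The Role of Discrepancy Theory}

For one probability vector and \emph{linear} constraints, rates of the form
displayed above follow from the theorem of \citet{Spencer} and the halving method
of \citet{LSV}; see \citet{RR}. This covers the upper bound for two players.

General GGs raise two further difficulties. First, the bound must not depend on
the number of players. For linear constraints this is now possible, because
\citet{GFL} have proved the Koml\'os conjecture (see also \citealp{KL}). We use
their theorem through a criterion of \citet{AS}. Second, an expected payoff is a
polynomial of degree up to $k-1$ in the other players' probabilities, so the
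acceptable errors do not form a convex set. Handling this nonlinearity without
losing more than a constant factor is the main technical contribution here.

\subsection{A Caveat: Closest vs.\ Adjacent Grid Points}
\label{sec:caveat}

For the closest grid point, a linear dependence on $k$ is necessary. Let $k-1$
players with constant payoffs each play action $1$ with probability $1/(3s)$, and
action $0$ otherwise. One more player chooses between a sure payoff of
$(1-1/(3s))^{k-1}$ and a bet that pays $1$ if all the others play $0$, and nothing
otherwise. Taking the sure payoff completes a Nash equilibrium. At the closest
grid point the bet always wins, so the last player's regret is
$\Omega(\min\{1,k/s\})$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic Notation}

The set of players is $V=\{1,\dots,n\}$. Player $i$ has a finite action set
$A_i$, and $A=\prod_i A_i$. For a joint action $x$ and $S\subset V$, we write
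$x_S$ for the actions of the players in $S$, and $x_{-i}$ for those of all
players but $i$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$,
$\|\cdot\|_\Fr$ and $\|\cdot\|_\op$, and $\be_u$ is a coordinate vector. All
constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Graphical Games}

\begin{definition}
In a \emph{graphical game}, the players are the vertices of an undirected graph.
The \emph{neighborhood} $N_i$ consists of $i$ and the vertices adjacent to it,
and the payoff $M_i(x)$ depends only on $x_{N_i}$. For integers $m,k\ge2$, an
\emph{$(m,k)$-game} is a GG with payoffs in $[0,1]$ in which $|A_i|\le m$ and
$|N_i|\le k$ for all $i$.
\end{definition}

A normal-form game is a GG on a complete graph.

\subsection{Solution Concepts}

A \emph{joint mixed strategy} $p=(p_1,\dots,p_n)$ is identified with the product
distribution it induces on $A$. Payoffs extend to mixed strategies by taking
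expectations.

\begin{definition}
A joint mixed strategy $p$ is an \emph{$\epsilon$-Nash equilibrium} if
$M_i(p)\ge M_i(a,p_{-i})-\epsilon$ for all $i$ and $a\in A_i$. It is
\emph{well supported} if, moreover, $M_i(a',p_{-i})\ge M_i(a,p_{-i})-\epsilon$
whenever $p_i(a')>0$. A \emph{Nash equilibrium} is the case $\epsilon=0$.
\end{definition}

\section{Discretization Schemes}
\label{sec:schemes}

\begin{definition}
Given positive integer \emph{sizes} $s_i$, the \emph{grid} is the set of joint
mixed strategies $q$ in which each $q_i(a)$ is a multiple of
$1/s_i$.\footnote{\citet{Ortiz} uses the word ``size'' for $s_i+1$.} A grid point
$q$ is a \emph{rounding} of $p$ if
$s_iq_i(a)\in\{\lfloor s_ip_i(a)\rfloor,\lceil s_ip_i(a)\rceil\}$ for all $i$ and
$a$. Its \emph{payoff error} is
\[
\max_{i\in V}\ \max_{a\in A_i}\ |M_i(a,q_{-i})-M_i(a,p_{-i})| .
\]
When all $s_i$ equal $s$, we speak of the grid of size $s$.
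\end{definition}

A rounding satisfies $\|q_i-p_i\|_\infty<1/s_i$ and uses only actions that $p$
uses. Hence \emph{a rounding of a Nash equilibrium with payoff error at most
$\epsilon/2$ is a well-supported $\epsilon$-Nash equilibrium.}

\section{Sparse Discretization}
\label{sec:sparse}

Put $d=mk$, and for real $s>0$ define
\[
\Psi(s)=
\begin{cases}
\sqrt{\ln(ed/s)/s} & \text{if } s\le d,\\
\sqrt{d}/s & \text{if } s\ge d .
\end{cases}
\]
The function $\sqrt{s}\,\Psi(s)$ is continuous and decreasing, and
$\Psi(s)\le\sqrt d/s$ for all $s$.

\begin{theorem}\label{thm:gg}
{\bf (Tight Representation for Graphical Games)}
There are absolute constants $c_+,c_->0$ such that the following hold on the grid
of size $s$, for all integers $m,k\ge2$ and $s\ge1$.
\begin{itemize}
\item[(a)] In every $(m,k)$-game, every joint mixed strategy has a rounding with
payoff error at most $c_+\Psi(s)$. In particular, every Nash equilibrium has a
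rounding that is a well-supported $2c_+\Psi(s)$-Nash equilibrium.
\item[(b)] Some $(m,k)$-game has a Nash equilibrium $p$ such that no rounding of
$p$, and no grid point within $\ell_\infty$ distance $1/2$ of $p$, is a
$c_-\min\{1,\Psi(s)\}$-Nash equilibrium.
\end{itemize}
\end{theorem}

Appendix~\ref{app:upper} proves part~(a), and Appendix~\ref{app:lower} proves
part~(b). Let $s^*(m,k,\epsilon)$ be the least $s$ for which every Nash
equilibrium of every $(m,k)$-game has a rounding that is an $\epsilon$-Nash
equilibrium.

\begin{corollary}\label{cor:size}
{\bf (Optimal Size)} For $m,k\ge2$ and $0<\epsilon\le\min\{1,c_-\}$,
\[
s^*(m,k,\epsilon)=
\begin{cases}
\Theta\big(\sqrt{mk}/\epsilon\big) & \text{if } mk\,\epsilon^2\le1,\\
\Theta\big(\ln(e\,mk\,\epsilon^2)/\epsilon^2\big) & \text{if } mk\,\epsilon^2\ge1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
Let $s_0$ solve $\Psi(s_0)=\epsilon$; then $s_0\ge1$. For $t\ge1$ we have
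$\Psi(ts_0)\le\epsilon/\sqrt t$ and $\Psi(s_0/t)\ge\epsilon\sqrt t$, so
Theorem~\ref{thm:gg} gives $s^*=\Theta(s_0)$. If $d\epsilon^2\le1$, then
$s_0=\sqrt d/\epsilon$. Otherwise $z=s_0\epsilon^2\ge1$ satisfies
$z+\ln z=\ln(ed\epsilon^2)$, so $z=\Theta(\ln(ed\epsilon^2))$.
\end{proof}

For small $\epsilon$, it does not help to look far from the exact equilibria.

\begin{theorem}\label{thm:exist}
{\bf (No Approximate Equilibrium on Coarser Grids)}
Let $m,k\ge2$ and $0<\epsilon\le(mk)^{-4}/160$. For every positive integer
$s\le\sqrt{mk}/(160\,\epsilon)$, there is a normal-form game with at most $k$
players, at most $m$ actions each, and payoffs in $[0,1]$ that has no
$\epsilon$-Nash equilibrium on the grid of size $s$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Algorithmic Implications}
\label{sec:alg}

\subsection{Sparse Discretization vs.\ Sparse Support}

\citet{Ortiz} asked whether sparse discretization and sparse support can be
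combined. At the level of representation, Theorem~\ref{thm:gg} combines them. A
single grid has size both $O(\sqrt{mk}/\epsilon)$ and $O(\log(mk)/\epsilon^2)$,
and it accounts for every equilibrium. A strategy on a grid of size $s$ uses at
most $s$ actions, and each player has at most $\min\{(s+1)^{m-1},m^s\}$ such
strategies.

\subsection{Reductions to CSPs}

A grid turns a GG into a constraint satisfaction problem (CSP). Each player has
one variable, ranging over her grid strategies, and one constraint, saying that
her regret is at most $\epsilon$. By Theorem~\ref{thm:gg}(a), the solutions
include a rounding of every exact equilibrium as soon as
$2c_+\Psi(s)\le\epsilon$. The algorithms of \citet{KLS} and \citet{Ortiz} that
solve this CSP therefore remain correct on the smaller grid, where a constraint
table has at most $(s+1)^{(m-1)k}$ entries. They search the grid and never round
an equilibrium, so an existence theorem is all they need.

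\section{Graphical Multi-hypermatrix Games}
\label{sec:gen}

\begin{definition}
In a \emph{graphical multi-hypermatrix game} \citep{Ortiz}, each player $i$ has a
family $\mathcal C_i$ of \emph{cliques}, which are subsets of $V$ containing $i$.
Her payoff is $M_i(x)=\sum_{C\in\mathcal C_i}M'_{i,C}(x_C)$, for real-valued
functions $M'_{i,C}$. We write $N_i$ for the union of her cliques,
$\Neigh_i=\{j\ne i: i\in N_j\}$ for the set of players she affects, and
$R_{i,C}=\max M'_{i,C}-\min M'_{i,C}$.
\end{definition}

For a GMhG, let $m$ bound all $|A_i|$, and let $k$ bound all $|N_i|$ and all
$|\Neigh_i|$.

\paragraph{Influences.} For $j\ne i$, let $\lambda_{ij}$ be the largest change in
$M_i$ that a change in the action of $j$ alone can cause, and let
$\lambda_{ii}=0$. Then
$\lambda_{ij}\le\sum_{C\in\mathcal C_i:\,j\in C}R_{i,C}$. Ortiz's theorem uses the
sizes
$s_j=\lceil 2|A_j|\max_{i\in\Neigh_j}\sum_{C\in\mathcal C_i}R_{i,C}(|C|-1)/\epsilon\rceil$,
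which ensure that
\begin{equation}\label{eq:l1}
\sum_{j}\frac{|A_j|\,\lambda_{ij}}{s_j}\le\frac{\epsilon}{2}\qquad\text{for all } i .
\end{equation}
The next theorem works with a Euclidean counterpart of~\eqref{eq:l1}. Let $N_i^*$
be the set of players $j\ne i$ that belong to some $C\in\mathcal C_i$ with
$|C|\ge3$.

\begin{theorem}\label{thm:gmhg}
{\bf (Euclidean Representation)}
There is an absolute constant $c>0$ with the following property. Consider any
GMhG, any $\epsilon>0$ and $\gamma\ge1$, and sizes such that
\begin{equation}\label{eq:l2}
\sum_{j}\frac{|A_j|\,\lambda_{ij}^2}{s_j^2}\le\frac{c\,\epsilon^2}{\gamma}\qquad\text{for all } i .
\end{equation}
Suppose also that at least one of the following holds:
\begin{itemize}
\item[(a)] for all $i$, both $\ \sum_j|A_j|\,\lambda_{ji}^2/s_i^2\le c\,e^{\gamma}\epsilon^2\ $
and $\ \sum_{j\in N_i^*}|A_j|/s_j\le1$;
\item[(b)] $\gamma\ge\ln(mk^2)$.
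\end{itemize}
Then every joint mixed strategy has a rounding with payoff error at most
$\epsilon/2$. In particular, every Nash equilibrium has a rounding that is a
well-supported $\epsilon$-Nash equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:gmhg}. Alternative~(b) is the easy one. It is a
local version of the concentration argument that \citet{AzS} used for Lipschitz
games.

\paragraph{Equal sizes.} Let $\Lambda$ be the largest Euclidean norm of a row or
column of $(\lambda_{ij})$. By~(a) with $\gamma=1$, a size
$O(\sqrt m\,\Lambda/\epsilon+mk)$ suffices. By~(b), so does a size
$O(\sqrt{m\log(mk)}\,\Lambda/\epsilon+1)$.

\paragraph{Polymatrix games.} If all cliques are pairs, then $N_i^*$ is empty and
a size $O(\sqrt m\,\Lambda/\epsilon+1)$ suffices. For example, on a regular graph
whose edge payoffs have range $1/k$, Ortiz's size $\Theta(m/\epsilon)$ drops to
$O(\sqrt{m/k}/\epsilon+1)$.

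\medskip
We do not claim that Theorem~\ref{thm:gmhg} is optimal for each GMhG. Ortiz's
sizes do not depend on how many players one player affects, so they can be the
smaller ones when that number is very large.

\section{Concluding Remarks and Open Problems}

Corollary~\ref{cor:size} settles, up to constant factors, how fine a uniform grid
must be for every equilibrium of a GG to have a good rounding. Some questions are
not answered here.
\begin{itemize}
\item Given $p$, can a rounding as in Theorem~\ref{thm:gg}(a) be found in time
polynomial in the representation size of the game?
\item In Theorem~\ref{thm:gmhg}(a), can the condition on $N_i^*$ be replaced by
one on each clique separately?
\item What is the optimal size for a given influence matrix $(\lambda_{ij})$?
\end{itemize}

\appendix

\section{Tools for the Upper Bounds}
\label{app:tools}

We use the Lov\'asz local lemma in the following form \citep{AlonSpencer}.
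Suppose that each of finitely many events is determined by some of a family of
independent variables, has probability at most $P$, and shares variables with at
most $D$ of the events, itself included. If $ePD\le1$, then with positive
probability none of the events occurs.

\subsection{From Rounding to Signs}

A \emph{switch system} at a joint mixed strategy $p$, with \emph{steps} $h_j>0$,
is a set $U$ of \emph{switches} $u=(j,a,a')$. Here $a\ne a'$ are actions of player
$j$ with $p_j(a),p_j(a')\ge h_j$, and no action of a player appears in two
switches. Thus player $j$ has at most $|A_j|/2$ switches. Put $h_u=h_j$. For
$y\in[-1,1]^U$, let $p^y$ be obtained from $p$ by adding $y_uh_u$ to $p_j(a)$ and
subtracting it from $p_j(a')$, for every $u$.

For a function $f$ on $A$, write
\[
F(y)=\E_{p^y}f,\qquad D_uf(x)=f(a,x_{-j})-f(a',x_{-j}),\qquad \|f\|_p^2=\E_pf^2 .
\]
Then $F$ is multilinear and $\partial_uF(y)=h_u\,\E_{p^y}D_uf$. The \emph{tests}
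of a game are the functions $f(x)=M_i(a,x_{-i})$, one for each player $i$ and
action $a\in A_i$.

The first lemma is the halving method of \citet{LSV}.

\begin{lemma}\label{lem:halving}
{\bf (Halving)} Suppose that, for each $l\ge1$, every switch system with steps
$h_j=2^{-l}/s_j$ has a sign vector $\sigma\in\{\pm1\}^U$ with
$|F(\sigma)-F(0)|\le\delta_l$ for all tests. Then every $p$ has a rounding with
payoff error at most $\sum_{l\ge1}\delta_l$.
\end{lemma}

\begin{proof}
Say that a joint mixed strategy $q$ has level $l$ if each $q_j(a)$ is a multiple
of $2^{-l}/s_j$ in the interval
$[\lfloor s_jp_j(a)\rfloor/s_j,\lceil s_jp_j(a)\rceil/s_j]$. Level $0$ means that
$q$ is a rounding of $p$.

Let $q$ have level $l\ge1$. The probabilities of player $j$ sum to an even
multiple of $h_j$, so an even number of them are odd multiples of $h_j$. Pairing
these gives a switch system at $q$. The endpoints of the intervals are even
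multiples of $h_j$, so $q^\sigma$ has level $l-1$ for every sign vector $\sigma$.
We choose $\sigma$ as in the hypothesis.

Start from any rounding of $p$ for the sizes $2^ls_j$, which has level $l$, and
descend to level $0$. The payoff error is at most $\sum_{l'\ge1}\delta_{l'}+o(1)$
as $l\to\infty$. Since $p$ has finitely many roundings, the lemma follows.
\end{proof}

For $u=(j,a,a')$, define
\[
\xi_u(x)=h_u\left(\frac{\mathbf 1[x_j=a]}{p_j(a)}-\frac{\mathbf 1[x_j=a']}{p_j(a')}\right).
\]
Then $\E_p\xi_u=0$ and $\E_p\xi_u^2\le2h_u$, and $\xi_u\xi_v=0$ for distinct
switches of one player. The density of $p^y$ with respect to $p$ is
\begin{equation}\label{eq:density}
\prod_{j}\Big(1+\sum_{u\text{ of }j}y_u\xi_u\Big).
\end{equation}

The next lemma bounds the nonlinear error by the Euclidean norm of a linear image
of $y$.

\begin{lemma}\label{lem:lin}
{\bf (Euclidean Bound on Payoff Differences)} Let $f$ be any function on $A$, let
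$y\in[-1,1]^U$, and put $g=\sum_uy_uh_uD_uf$. Suppose that $g$ depends only on the
players in a set $S$, and let $H$ be the sum of $h_u$ over the switches of these
players. Then $|F(y)-F(0)|\le e^{H}\|g\|_p$.
\end{lemma}

\begin{proof}
We have $F(y)-F(0)=\int_0^1\E_{p^{ty}}g\,dt$. By~\eqref{eq:density}, the density
of $p^{ty}$ with respect to $p$ on the players in $S$ has second moment at most
$\prod_{j\in S}(1+2\sum_{u\text{ of }j}h_u)\le e^{2H}$. Apply the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Balancing Many Euclidean Norms}

We take one result from discrepancy theory. It is the case of coordinate vectors
in Proposition~3.2 of \citet{AS}, who derive it from the signing theorem of
\citet{GFL}. The use of Fisher information in this area goes back to \citet{SV}.

\begin{fact}\label{fact:fisher}
Let $\mathcal K=-\mathcal K$ be an open convex subset of $\R^Z$, with $Z$ finite.
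Suppose that a $C^1$ probability density $\mu$ with integrable gradient vanishes
outside $\mathcal K$, and that $\int_{\{\mu>0\}}(\partial_u\mu)^2/\mu<1/9$ for
every $u\in Z$. Then $\mathcal K$ contains a point of $\{\pm1\}^Z$.
\end{fact}

The proof of the next lemma follows the barrier-density method of \citet{AS}, and
its case $Q=I$, $\gamma_\alpha=1$ follows from their Theorem~3.4. We also need
the exponential discounts and a general matrix $Q$.

\begin{lemma}\label{lem:bal}
{\bf (Balancing)} There is an absolute constant $c_0\ge1$ with the following
property. Let $Q$ be a positive definite $Z\times Z$ matrix with diagonal entries
at most $3$. Let $T_\alpha$ be finitely many linear maps from $\R^Z$ to Euclidean
spaces, with \emph{discounts} $\gamma_\alpha\ge1$, such that
\[
\|T_\alpha Q^{-1/2}\|_\Fr^2\le1\qquad\text{and}\qquad
\|T_\alpha Q^{-1/2}\|_\op^2\le1/\gamma_\alpha .
\]
Suppose that the \emph{load} $\sum_\alpha e^{-\gamma_\alpha}\|T_\alpha\be_u\|^2$
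is at most $5$ for every $u\in Z$. Then some $\sigma\in\{\pm1\}^Z$ has
$\|T_\alpha\sigma\|\le c_0$ for all $\alpha$.
\end{lemma}

\begin{proof}
Let $\phi(t)=\max\{t-1,0\}^3/(2-t)$ for $t<2$, and $\phi(t)=\infty$ for $t\ge2$.
This function is convex and nondecreasing, $e^{-\phi}$ is $C^2$ on $\R$, and
$c'=\sup_{t<2}(2\phi'+8\phi'')e^{-\phi}$ is finite. Fix an absolute constant $r$
with $r^2>\max\{216,360c'\}$. Let $\Gamma$ be the centered Gaussian density with
covariance $\Sigma=36Q^{-1}$, and define the probability density
\[
\mu(y)\ \propto\ \Gamma(y)\prod_\alpha\exp\big(-\phi(\|T_\alpha y\|^2/r^2)\big).
\]
It is positive exactly on
$\mathcal K=\{y:\|T_\alpha y\|^2<2r^2\text{ for all }\alpha\}$. We show that
Fact~\ref{fact:fisher} applies, which gives the lemma with $c_0=\sqrt2\,r$.

Fix $\alpha$, write $T=T_\alpha$ and $\gamma=\gamma_\alpha$, and let $\nu$ be the
probability density obtained by omitting the factor of $\alpha$. Then
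$\nu\propto w\Gamma$ with $w$ even and log-concave. By the theorem of
\citet{Prekopa}, $v\mapsto\int w(y+v)\Gamma(y)\,dy$ is log-concave. It is also
even, and so it is largest at $0$. Thus, for every vector $\theta$,
\[
\E_\nu e^{\langle\theta,y\rangle}
=e^{\theta^\top\Sigma\theta/2}\,\frac{\int w(y+\Sigma\theta)\Gamma(y)\,dy}{\int w(y)\Gamma(y)\,dy}
\le e^{\theta^\top\Sigma\theta/2}.
\]
Put $\theta=\sqrt{\gamma/72}\;T^\top g$ and average over a standard Gaussian
vector $g$. The eigenvalues $\kappa_l$ of $TQ^{-1}T^\top$ are at most $1/\gamma$
and sum to at most $1$, so
\[
\E_\nu\exp\big(\gamma\|Ty\|^2/144\big)\le\prod_l(1-\gamma\kappa_l/2)^{-1/2}\le e^{\gamma/2}.
\]
By Markov's inequality, $\Pr_\nu[\|Ty\|>r]\le e^{-\gamma}<1/2$. Evaluate $\phi$
and its derivatives at $\|Ty\|^2/r^2$. They vanish when $\|Ty\|\le r$, so
\begin{equation}\label{eq:barrier}
\E_\mu[2\phi'+8\phi'']
=\frac{\E_\nu[(2\phi'+8\phi'')e^{-\phi}]}{\E_\nu[e^{-\phi}]}\le2c'e^{-\gamma}.
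\end{equation}
On $\mathcal K$ we also have
\begin{equation}\label{eq:curv}
\partial_u^2\big[\phi(\|Ty\|^2/r^2)\big]
=\frac{2\phi'\,\|T\be_u\|^2}{r^2}+\frac{4\phi''\,\langle Ty,T\be_u\rangle^2}{r^4}
\le(2\phi'+8\phi'')\frac{\|T\be_u\|^2}{r^2}.
\end{equation}

The density $\mu$ is $C^2$. Its derivatives of order at most two vanish outside
$\mathcal K$ and have Gaussian decay, so $\int_{\mathcal K}\partial_u^2\mu=0$.
Since $(\partial_u\mu)^2/\mu=\partial_u^2\mu-\mu\,\partial_u^2\ln\mu$ on
$\mathcal K$, inequalities \eqref{eq:barrier} and~\eqref{eq:curv} give
\[
\int_{\mathcal K}\frac{(\partial_u\mu)^2}{\mu}
=\E_\mu[-\partial_u^2\ln\mu]
\le\frac{Q_{uu}}{36}+\frac{2c'}{r^2}\sum_\alpha e^{-\gamma_\alpha}\|T_\alpha\be_u\|^2
\le\frac1{12}+\frac{10c'}{r^2}<\frac19 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:gmhg}}
\label{app:gmhg}

Take $c=\min\{1/12,\,1/(4e^{1/2}c_0^2)\}$. We verify the hypothesis of
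Lemma~\ref{lem:halving} with $\delta_l=2^{-l}\epsilon/2$. Fix a switch system at
some $p$, with steps $h_j=2^{-l}/s_j$. If $f$ is a test of player $i$ and $u$ is a
switch of player $j$, then $|D_uf|\le\lambda_{ij}$.

Under~(a), apply Lemma~\ref{lem:bal} with $Q=I$ and one map for each test,
\[
T_fy=\frac{2^l}{\sqrt c\,\epsilon}\sum_uy_uh_uD_uf ,
\]
using the norm $\|\cdot\|_p$ and the discount $\gamma$. Condition~\eqref{eq:l2}
gives $\|T_f\|_\Fr^2\le1/\gamma$, which implies both norm hypotheses. The first
condition in~(a) bounds each load by $1$. A clique with at most two members
contributes only a constant to $D_uf$, so $D_uf$ depends only on $N_i^*$. By the
second condition in~(a), Lemma~\ref{lem:lin} applies with $H\le1/4$. Hence
$|F(\sigma)-F(0)|\le e^{1/4}c_0\sqrt c\,2^{-l}\epsilon\le\delta_l$.

Under~(b), choose $\sigma$ uniformly at random, so that $\E F(\sigma)=F(0)$.
Flipping $\sigma_u$ changes $F$ by at most $2h_j\lambda_{ij}$. By~\eqref{eq:l2},
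the squares of these bounds sum to at most $2\cdot4^{-l}c\epsilon^2/\gamma$. The
bounded-differences inequality \citep{McDiarmid} gives
\[
\Pr\big[|F(\sigma)-F(0)|>\delta_l\big]\le2e^{-\gamma/(4c)}\le2e^{-3\gamma}.
\]
Each of these events shares variables with at most $mk^2\le e^\gamma$ of them.
As $2e^{1-2\gamma}<1$, the local lemma provides the required $\sigma$. \qed

\section{Proof of Theorem~\ref{thm:gg}(a)}
\label{app:upper}

Since $\Psi(2^ls)\le2^{-l/2}\Psi(s)$, the result follows from
Lemma~\ref{lem:halving} and the next lemma.

\begin{lemma}\label{lem:step}
{\bf (One Halving Step)} In an $(m,k)$-game, every switch system with a common
step $h$ has a sign vector $\sigma$ with $|F(\sigma)-F(0)|=O(\Psi(1/h))$ for all
tests.
\end{lemma}

For a test $f$ of player $i$, let $U_f$ be the set of switches of the players in
$N_i-\{i\}$, and write $f\sim u$ if $u\in U_f$. Then $F$ depends only on the
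coordinates in $U_f$. We have $|U_f|\le d$, each switch lies in at most $d$ of the
sets $U_f$, and $|D_uf|\le1$.

Put $K=dh$. The target $\Psi(1/h)$ equals $h\sqrt d$ for $K\le1$, and
$\sqrt{h\ln(eK)}$ for $K\ge1$. Define the absolute constants
\[
c_1=5c_0^2,\qquad c_2=c_1+c_0+5,\qquad \beta=\frac{1}{8(2c_2+3)},
\]
and let $K_0\ge2$ be a sufficiently large absolute constant. We treat three
ranges of $K$.

\subsection{Fine Steps: $K\le K_0$}

Apply Lemma~\ref{lem:bal} with $Q=I$, all discounts equal to $1$, and the maps
$T_fy=d^{-1/2}\sum_uy_uD_uf$ in the norm $\|\cdot\|_p$. The column $T_f\be_u$ has
squared norm at most $1/d$ and vanishes unless $f\sim u$. So all Frobenius norms
and loads are at most $1$. Lemma~\ref{lem:lin}, with $H\le K_0$, gives
$|F(\sigma)-F(0)|\le e^{K_0}c_0\,h\sqrt d$. In this range,
$h\sqrt d\le\sqrt{K_0}\,\Psi(1/h)$.

\subsection{Coarse Steps: $K\ge d^\beta$}

Expanding~\eqref{eq:density} gives $F(y)=\sum_Y\widehat F(Y)\prod_{u\in Y}y_u$.
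Here $Y$ ranges over the sets with at most one switch per player, and
$\widehat F(Y)=\E_p[f\xi_Y]$ with $\xi_Y=\prod_{u\in Y}\xi_u$. The functions
$\xi_Y$ are orthogonal under $p$, and $\|\xi_Y\|_p^2\le(2h)^{|Y|}$. For any value
of $K$, Bessel's inequality therefore yields
\begin{equation}\label{eq:bessel}
\sum_{Y\ne\emptyset}(2h)^{-|Y|}\,\widehat F(Y)^2\le\mathrm{Var}_p f\le\frac14,
\qquad\text{and in particular}\qquad\|\nabla F(0)\|^2\le\frac h2 .
\end{equation}

Let $r=2+2\ln d$. We claim that an error of $e\sqrt{rh}$ is achievable; in this
range that is $O(\sqrt{h\ln(eK)})$. If $2h(r-1)>1$, then $e\sqrt{rh}>1$ and there
is nothing to prove. Otherwise, for uniformly random $\sigma$, Bonami's
hypercontractive inequality \citep[Chapter~9]{ODonnell} and~\eqref{eq:bessel} give
\[
\big(\E|F(\sigma)-F(0)|^r\big)^{2/r}\le\sum_{Y\ne\emptyset}(r-1)^{|Y|}\,\widehat F(Y)^2\le rh .
\]
So a test has error above $e\sqrt{rh}$ with probability at most
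$e^{-r}=(ed)^{-2}$. The local lemma applies with $D=d^2$.

\subsection{Intermediate Steps: $K_0<K<d^\beta$}

Here the first argument loses a factor exponential in $K$, and the second gives
$\ln d$ in place of $\ln K$. We instead sign the switches in batches, each so
small that the tests are nearly linear on it. Tests whose accumulated error has
become large are then held almost still, and a potential ensures that few such
tests meet any one switch. Controlling the number of endangered rows in each
column is an idea of \citet{BJ}. Gaussian precision matrices of the form
$I+W^\top W$, used below, also appear in \citet{Ercan}.

Put $B=\lceil K^3\rceil$ and $L=\ln B$. Since $B\le K^4$, the choice of $\beta$
gives
\begin{equation}\label{eq:range}
K^3\le B\qquad\text{and}\qquad B^{2c_2+3}\le\sqrt d .
\end{equation}
Both $B$ and $d$ exceed $K_0$. We choose $K_0$ so large that this forces
\begin{equation}\label{eq:large}
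B\ge6c_0,\qquad 3c_0L\le\sqrt B,\qquad 2e\,d^3e^{-\sqrt d/6}\le1 .
\end{equation}
In particular, $L\ge1$.

\begin{claim}\label{cl:batches}
There is a partition of $U$ into sets $Z_1,\dots,Z_B$ such that, for all tests and
all $b$,
\[
|U_f\cap Z_b|\le2d/B\qquad\text{and}\qquad\sum_{u\in Z_b}(\partial_uF(0))^2\le h/B .
\]
\end{claim}

\begin{proof}
Assign the switches to batches independently and uniformly. By the Chernoff
bound, a sum of independent terms in $[0,t]$ with mean at most $v$ exceeds $2v$
with probability at most $e^{-v/(3t)}$. For the first inequality take $t=1$ and
$v=d/B$. For the second take $t=h^2$ and, by~\eqref{eq:bessel}, $v=h/(2B)$. A
given test then violates some inequality with probability at most
$2Be^{-d/(6BK)}\le2de^{-\sqrt d/6}$. By~\eqref{eq:large}, the local lemma applies
with $D=d^2$.
\end{proof}

We sign the batches in order. After $b$ batches, let $y$ hold the signs chosen so
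far, and zeros elsewhere. We keep a number $\eta_f$ for each test, initially $0$.
Put $\tau=(c_1+4)\sqrt L$ and $\Phi_b=d\,(1+c_1L/B)^b$.

\begin{claim}\label{cl:inv}
The signs and the numbers $\eta_f$ can be chosen so that, after each
$b=0,\dots,B$ batches, the following hold for all tests $f$ and all $v\in U$:
\begin{align}
\|\nabla F(y)-\nabla F(0)\|&\le b\,\sqrt h\,B^{-3/2},\tag{I1}\\
|F(y)-F(0)-\sqrt h\,\eta_f|&\le12c_0\,b\,\sqrt{hL}/B,\tag{I2}\\
|\eta_f|&\le\tau+1+b\,c_0/B,\tag{I3}\\
\textstyle\sum_{f\sim v}\cosh(\sqrt L\,\eta_f)&\le\Phi_b .\tag{I4}
\end{align}
\end{claim}

\begin{proof}
All four hold for $b=0$. Assume them for some $b<B$, and write $Z=Z_{b+1}$ and
$\Phi=\Phi_b$. Note that $d\le\Phi\le dB^{c_1}$. We may assume that $Z$ is not
empty.

\emph{The linear parts.} Let $w_f=h^{-1/2}(\partial_uF(y))_{u\in Z}$, and let $W$
be the matrix with rows $w_f^\top$. The entries of $w_f$ are at most $\sqrt h$ in
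absolute value and vanish outside $U_f$. So each column of $W$ has squared norm at
most $K$. By Claim~\ref{cl:batches} and (I1), $\|w_f\|^2\le4/B$.

Write $\mathrm{ch}_f=\cosh(\sqrt L\,\eta_f)$ and
$\mathrm{sh}_f=\sinh(\sqrt L\,\eta_f)$. By (I3), $|\eta_f|\le c_2\sqrt L$, so
$|\mathrm{sh}_f|\le\mathrm{ch}_f\le B^{c_2}$. Call $f$ \emph{critical} if
$|\eta_f|\ge\tau$. A critical test has
$\mathrm{ch}_f\ge B^{c_1+4}/2\ge B^{c_1+3}$. By (I4), each switch therefore meets
at most $d/B^3$ critical tests. Define
\[
Q=I+\frac1K\,W^\top W+B^2\sum_{f\text{ critical}}w_fw_f^\top .
\]
Its diagonal entries are at most $2+K/B\le3$. Moreover, $Q\succeq I$ and
$\|WQ^{-1/2}\|_\op^2\le K$.

\emph{The maps.} We apply Lemma~\ref{lem:bal} to five families of maps of
$\sigma\in\R^Z$. For each family we check the norm hypotheses, and that its
contribution to the load of any $u\in Z$ is at most $1$.

\begin{enumerate}
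\item For each test, $T\sigma=\sqrt{B/(8L)}\,\langle w_f,\sigma\rangle$, with
discount $2L$. Here $\|T\|_\Fr^2\le1/(2L)$. The load is at most
$B^{-2}\cdot BK/(8L)\le1$.

\item For each critical test, $T\sigma=B\langle w_f,\sigma\rangle$, with discount
$1$. This map has rank at most one and $T^\top T\preceq Q$, so the norm hypotheses
hold. The load is at most $(d/B^3)B^2h=K/B\le1$.

\item For each $v\in U$,
$T\sigma=(B/d)\sum_{f\sim v}\mathrm{sh}_f\langle w_f,\sigma\rangle$, with discount
$\sqrt d$. This map has rank at most one, and by~\eqref{eq:range},
\[
\|TQ^{-1/2}\|_\op^2\le(B/d)^2\cdot dB^{2c_2}\cdot K\le1/\sqrt d .
\]
Also $\|T\be_u\|^2\le B^{2c_2+2}h\le d$. The column $T\be_u$ vanishes unless some
test meets both $u$ and $v$, which leaves at most $d^2$ choices of $v$. The load
is at most $d^3e^{-\sqrt d}\le1$.

\item For each $v\in U$,
$T\sigma=\sqrt{B/(4\Phi)}\,\big(\sqrt{\mathrm{ch}_f}\,\langle w_f,\sigma\rangle\big)_{f\sim v}$,
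with discount $\sqrt d$. By (I4), $\|T\|_\Fr^2\le1$. By~\eqref{eq:range},
$\|TQ^{-1/2}\|_\op^2\le B^{c_2+1}K/(4d)\le1/\sqrt d$. As before, the load is at
most $d^2e^{-\sqrt d}\le1$.

\item For each test and each nonempty $Y\in\{U_f,\,U_f\cap Z\}$,
\[
T\sigma=\sqrt{\frac{B}{8dL|Y|}}\,\Big(\sum_{u\in Z}\sigma_uD_uD_vf\Big)_{v\in Y},
\]
with the norm $\|\cdot\|_{p^y}$ on each component, and discount $L$. Since
$|D_uD_vf|\le2$, we have $\|T\be_u\|^2\le B/(2dL)$. This column vanishes unless
$u\in U_f\cap Z$, so Claim~\ref{cl:batches} gives $\|T\|_\Fr^2\le1/L$. The load is
at most $B^{-1}\cdot2d\cdot B/(2dL)\le1$.
\end{enumerate}

Let $\sigma\in\{\pm1\}^Z$ be given by Lemma~\ref{lem:bal}, extended by zeros
outside $Z$. Put $z_f=\langle w_f,\sigma\rangle$. We replace $y$ by $y+\sigma$ and
$\eta_f$ by $\eta_f+z_f$.

\emph{Invariants (I1) and (I2).} The switches in $Z$ form a switch system at
$p^y$, because their actions have not been touched. Apply Lemma~\ref{lem:lin} to
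this system, the function $D_vf$, and the vector $t\sigma$ for $t\in[0,1]$. Here
$H\le h|U_f\cap Z|\le2K/B\le1/2$, so
\[
|\partial_vF(y+t\sigma)-\partial_vF(y)|\le2h^2\,\Big\|\sum_{u\in Z}\sigma_uD_uD_vf\Big\|_{p^y}.
\]
By the fifth family, for both choices of $Y$,
\begin{equation}\label{eq:drift}
\Big(\sum_{v\in Y}\big(\partial_vF(y+t\sigma)-\partial_vF(y)\big)^2\Big)^{1/2}
\le6c_0\,h\sqrt{hKL\,|Y|/B}.
\end{equation}
For $Y=U_f$ we have $h|Y|\le K$, so the right-hand side is at most
$6c_0hK\sqrt{L/B}$. Its ratio to $\sqrt h\,B^{-3/2}$ is
$6c_0K^{3/2}B\sqrt{L/d}\le6c_0B^2/\sqrt d\le1$, by \eqref{eq:range}
and~\eqref{eq:large}. This proves (I1). For $Y=U_f\cap Z$ we have $h|Y|\le2K/B$.
Integrating over $t$, and using Cauchy--Schwarz and~\eqref{eq:drift}, we get
\[
|F(y+\sigma)-F(y)-\sqrt h\,z_f|\le6c_0\,h|Y|\sqrt{hKL/B}
\le\frac{12c_0\sqrt{hL}}{B}\sqrt{\frac{K^3}{B}} .
\]
As $K^3\le B$, this proves (I2).

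\emph{Invariant (I3).} The first family and~\eqref{eq:large} give
$\sqrt L\,|z_f|\le\sqrt8\,c_0L/\sqrt B\le1$ for every test. So a test that was not
critical ends with $|\eta_f+z_f|\le\tau+1$. For a critical test, the second family
gives $|z_f|\le c_0/B$.

\emph{Invariant (I4).} For real $\theta$ and $|t|\le1$ we have
$\cosh(\theta+t)\le\cosh\theta+t\sinh\theta+t^2\cosh\theta$. With the third and
fourth families, this gives
\begin{align*}
\sum_{f\sim v}\cosh\big(\sqrt L(\eta_f+z_f)\big)
&\le\Phi+\sqrt L\,\Big|\sum_{f\sim v}\mathrm{sh}_f\,z_f\Big|+L\sum_{f\sim v}\mathrm{ch}_f\,z_f^2\\
&\le\Phi+\frac{c_0\sqrt L\,d}{B}+\frac{4c_0^2L\,\Phi}{B}\ \le\ \Phi_{b+1}.\qedhere
\end{align*}
\end{proof}

After $B$ batches, $y$ is a sign vector. By (I2) and (I3),
$|F(y)-F(0)|\le(c_2+12c_0)\sqrt{hL}$, and $L\le4\ln K$. This proves
Lemma~\ref{lem:step}, and with it Theorem~\ref{thm:gg}(a). \qed

\section{Proofs of the Lower Bounds}
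\label{app:lower}

Both constructions have \emph{senders}, whose equilibrium probabilities lie off
the grid, and \emph{observers}, who profit from the resulting errors. Observers
were used in this way by \citet{AB}. Our senders rarely leave a default action,
which lets them act together like one player with about $mk$ actions.

The senders are ordered, and each has an action $0$ and some nonzero actions. Let
$X$ be the set of pairs $(j,a)$ of a sender and one of her nonzero actions, and
let $r=|X|$. The \emph{outcome} $o_j(x)\in X\cup\{\bot\}$ is $(j',x_{j'})$ for the
first sender $j'\ge j$ with $x_{j'}\ne0$, or $\bot$ if there is none. Vectors and
matrix rows indexed by $X$ are given the value $0$ at $\bot$ when evaluated at an
outcome. Under $q$, the outcome $o_1$ equals $(j,a)$ with probability
\begin{equation}\label{eq:pi}
\pi_{j,a}(q)=\rho_j(q)\,q_j(a),\qquad\text{where}\qquad
\rho_j(q)=\prod_{j'<j}q_{j'}(0)=1-\sum_{(j',a')\in X:\,j'<j}\pi_{j',a'}(q).
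\end{equation}
Given reference strategies $p$ for the senders, put
$\Delta(q)=\pi(q)-\pi(p)\in\R^X$.

\subsection{Proof of Theorem~\ref{thm:exist}}

Let $\kappa$ and $\nu$ be the largest powers of two not exceeding $k/2$ and $m/2$.
Put $r=\kappa\nu$, so that $d/16<r\le d/4$. Replacing $s$ by its largest multiple
not exceeding $\sqrt d/(160\epsilon)$ only enlarges the grid. So we may assume
that $s\ge d^{4.5}/2\ge8r$. Choose an odd multiple $\theta$ of $1/(2s)$ in
$[1/(8r),1/(4r)]$.

There are $\kappa$ senders with $\nu$ nonzero actions each, and $p_j(a)=\theta$
for $(j,a)\in X$. Then $\rho_j(p)\ge3/4$, and every value of $o_1$, including
$\bot$, has probability at least $1/(11r)$ under $p$.

Let $\mathsf H$ be an $r\times r$ Hadamard matrix with columns indexed by $X$.
There are $\kappa$ observers, and the rows are divided among them into sets $I_i$
of size $\nu$. Observer $i$ chooses a row $l_i\in I_i$ and a sign $\sigma_i$. The
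payoffs are
\[
\sigma_i\big(\mathsf H_{l_i,o_1(x)}-(\mathsf H\pi(p))_{l_i}\big)\ \text{ to observer } i,
\qquad
-\frac1\kappa\sum_i\sigma_i\,\mathsf H_{l_i,o_j(x)}\ \text{ to sender } j .
\]
They lie in $[-2,2]$. After rescaling them to $[0,1]$, it suffices to show that no
grid point $q$ is an $\epsilon'$-Nash equilibrium of the unscaled game, where
$\epsilon'=4\epsilon$.

Suppose that $q$ is one. Put $\Delta=\Delta(q)$ and $g=\mathsf H\Delta$. For
$l\in I_i$ let $y_l=q_i(l,+)-q_i(l,-)$, and put $w=-\mathsf H^\top y/\kappa$. Let
$w^*$ be the maximum of $w$ over $X\cup\{\bot\}$. The equilibrium condition of
observer $i$ is
\begin{equation}\label{eq:obs}
\max_{l\in I_i}|g_l|-\sum_{l\in I_i}y_lg_l\le\epsilon' .
\end{equation}
Summing over $i$ gives $-\langle y,g\rangle\le\kappa\epsilon'$, that is,
$\langle w,\Delta\rangle\le\epsilon'$.

Let $v_j$ be the expected payoff of sender $j$, and let $v_{\kappa+1}=0$. Sender
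$j$ can obtain $v_{j+1}$ by playing $0$, and $w_{j,a}$ by playing $a\ne0$.
Chaining the senders' equilibrium conditions gives
$\langle w,\pi(q)\rangle=v_1\ge w^*-\kappa\epsilon'$. Therefore
\[
\E_p[w^*-w_{o_1}]=w^*-\langle w,\pi(p)\rangle\le(\kappa+1)\epsilon'\le2\kappa\epsilon' .
\]
So all values of $w$, including $w_\bot=0$, lie in
$[w^*-22r\kappa\epsilon',\,w^*]$. It follows that
$\|y\|=\kappa\|w\|/\sqrt r\le22r\kappa^2\epsilon'$, and hence
$\sum_{l\in I_i}|y_l|\le22r^3\epsilon'\le1/2$. Now~\eqref{eq:obs} yields
$\|g\|_\infty\le2\epsilon'$, and so
\[
\|\Delta\|_1\le\sqrt r\,\|\Delta\|=\|g\|\le2\sqrt r\,\epsilon'\le1/4 .
\]

By~\eqref{eq:pi}, $|\rho_j(q)-\rho_j(p)|\le\|\Delta\|_1$, so $\rho_j(q)\ge1/2$.
Since $q$ is on the grid, $|q_j(a)-\theta|\ge1/(2s)$. The identity
$\Delta_{j,a}=\rho_j(q)(q_j(a)-\theta)+\theta(\rho_j(q)-\rho_j(p))$ then gives
$1/(4s)\le|\Delta_{j,a}|+\theta\|\Delta\|_1$. Summing over $X$,
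\[
\frac{r}{4s}\le\frac54\|\Delta\|_1\le10\sqrt r\,\epsilon .
\]
Thus $s\ge\sqrt r/(40\epsilon)>\sqrt d/(160\epsilon)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:gg}(b)}

If $d<200$, apply Theorem~\ref{thm:exist} with
$\epsilon=1/(160d^4s)=\Omega(\Psi(s))$, and let $p$ be any Nash equilibrium of the
resulting game. So assume $d\ge200$, and put
$\bar d=(k-1)(m-1)\ge d/4\ge50$. Let
\[
r=\min\{s,\lfloor(\bar d-1)/48\rfloor\},\qquad
t=\min\Big\{r,\Big\lfloor\log_{24}\frac{\bar d-1}{2r}\Big\rfloor\Big\},\qquad
\zeta=\frac{\sqrt{rt}}{40s}.
\]
Then $1\le t\le r\le s$. If $r<s$, then $r=\Omega(d)$ and
$\zeta=\Omega(\sqrt d/s)$. If $r=s$, then $s\le d$ and
$t=\Omega(\min\{s,\ln(ed/s)\})$. In both cases,
$\zeta=\Omega(\min\{1,\Psi(s)\})$.

Take at most $k-1$ senders, with constant payoffs, at most $m-1$ nonzero actions
each, and $r$ nonzero actions in all. Let $p_j(a)=1/(16s)$ for $(j,a)\in X$.

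\begin{claim}\label{cl:tests}
There is a list of $\bar d$ vectors in $\{\pm1\}^X$ such that, for all grid
strategies $q$ of the senders, some $\sigma$ in the list has
$\langle\sigma,\Delta(q)\rangle\ge\zeta$.
\end{claim}

\begin{proof}
The first vector is the all-ones vector $\mathbf 1$. It handles every $q$ with
$\langle\mathbf 1,\Delta(q)\rangle\ge r/(16s)$, because $r/(16s)\ge\zeta$. For any
other $q$,
\[
1-\prod_jq_j(0)=\langle\mathbf 1,\pi(q)\rangle<\frac{r}{8s}\le\frac18 .
\]
Hence $\sum_{(j,a)\in X}q_j(a)\le-\ln\prod_jq_j(0)\le r/s$, so there are at most
$\binom{2r}{r}\le4^r$ such $q$. For each of them $\rho_j(q)\ge7/8$, while
$\rho_j(p)\ge15/16$. Whether $q_j(a)=0$ or $q_j(a)\ge1/s$, equation~\eqref{eq:pi}
gives $|\Delta_{j,a}(q)|\ge1/(20s)$.

Split $X$ into $t$ groups, each of size at least $r/(2t)$, and let $\sigma$ be
uniformly random. The contribution of a group to
$\langle\sigma,\Delta(q)\rangle$ is symmetric. It has variance
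$v\ge r/(800\,ts^2)$ and fourth moment at most $3v^2$. By the Paley--Zygmund
inequality, it is at least $\sqrt{v/2}\ge\zeta/t$ with probability at least
$1/24$. So $\langle\sigma,\Delta(q)\rangle\ge\zeta$ with probability at least
$24^{-t}$. Choose the other $\bar d-1\ge2r\cdot24^t$ vectors independently. The
probability that some $q$ is left unhandled is at most $4^re^{-2r}<1$.
\end{proof}

Add $k-1$ observers, each adjacent to all senders and to nobody else. Each has an
action $0$, which pays $1/2$, and $m-1$ other actions. Assign the $\bar d$ vectors
of Claim~\ref{cl:tests} to these other actions. The action with vector $\sigma$
pays
\[
\frac12+\frac14\big(\sigma_{o_1(x)}-\langle\sigma,\pi(p)\rangle\big)\in[0,1].
\]
This is an $(m,k)$-game. Extend $p$ by letting all observers play $0$. Every
player is then indifferent among her actions, so $p$ is a Nash equilibrium.

Let $q$ be a rounding of $p$, or a grid point within $\ell_\infty$ distance $1/2$
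of $p$. Every observer then plays $0$ with probability at least $1/2$. By
Claim~\ref{cl:tests}, some observer has an action worth at least $1/2+\zeta/4$.
Her regret is at least $\zeta/8=\Omega(\min\{1,\Psi(s)\})$. \qed

\end{document}
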